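\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\MD}{\mathrm{MD}}
\newcommand{\FA}{\mathrm{FA}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\B}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Certified Evaluation, to All Orders, of the Polyanskiy--Poor--Verd\'u Converse Bound in AWGN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For equal-power codes in additive white Gaussian noise, Erseghe evaluated the Polyanskiy--Poor--Verd\'u (PPV) converse through a divergent series whose accuracy must be checked case by case. We give guarantees that depend only on the block-length $n$ and on the number of terms $K$. They hold at every signal-to-noise ratio and threshold, for single or parallel channels, and for auxiliary Gaussian outputs of any variance above that of the noise. The two probabilities defining the bound are written exactly as a Gaussian tail plus or minus a positive Stieltjes integral. We deduce that $K$ terms of their uniform saddle point expansion have relative error at most $\eps_K=2(2K-1)!!/(\pi n)^K$ for false alarm ($n\ge1$), and at most $5\eps_K$ for missed detection ($n\ge8$). The constant $\pi$ cannot be increased. When $\eps_K<\frac14$ we obtain a closed-form converse on the number of codewords which, optimized over one scalar, is within a factor $1/(1-4\eps_K)$ of the exact PPV bound at every error probability. We also give a convergent version of the expansion, and a certified evaluation of Shannon's cone packing bound.
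\end{abstract}

\begin{IEEEkeywords}
Converse, finite block-length regime, Gaussian channels, Marcum $Q$-function, saddle point approximation.
\end{IEEEkeywords}

\section{Introduction}

The converse of Polyanskiy, Poor, and Verd\'u (PPV) \cite{PPV} is a standard benchmark for codes of finite length $n$. In additive white Gaussian noise (AWGN) it involves a missed detection (MD) and a false alarm (FA) probability, both of which are tails of non-central $\chi^2$ laws. Building on Temme \cite{Temme93}, Erseghe \cite[Theorems 3--5]{Erseghe15} expressed them by a single integral and by a divergent asymptotic series, and later treated parallel channels \cite{Erseghe16}. A two-sided guarantee for that series is conditional on an inequality between functions, which is verified numerically for each choice of parameters \cite[Theorem 7]{Erseghe15}, \cite[Theorem 9]{Erseghe16}. The single-term result of \cite{Erseghe15} needs no such check, but it bounds the PPV rate from below, and so does not yield a converse.

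Several other approaches are available. Refined normal approximations are given in \cite{TT,YKE}. Vazquez-Vilar \cite{VV} optimizes the auxiliary variance and gives a saddle point expansion with an order estimate of the remainder. Anade \emph{et al.} \cite{Anade} obtain an explicit error bound from the Berry--Esseen theorem. Their bound is of order $n^{-1/2}$ times the Chernoff bound, which for large deviations is the order of the probability itself. Shannon's cone packing bound \cite{Shannon} is the PPV converse with an optimal, non-Gaussian, auxiliary output \cite{Pol13}, and its computation is discussed in \cite{WS,EF}. Outside information theory, uniform expansions of tail probabilities go back to Temme \cite{Temme79} and to Lugannani and Rice \cite{LR,Daniels}, and are routinely applied to the Marcum function \cite{GST} and to quadratic forms \cite{Kuonen}. For the central $\chi^2$ law, remainders and high-order coefficients have been studied in detail \cite{Temme79,DPC,Nemes}.

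In this paper we replace the conditional certificate by an unconditional one, valid at all orders. The asymptotic series we use is the classical uniform expansion. Our contribution is an exact representation with a positive kernel (Theorem~\ref{th:int}) and the guarantees that follow from it. For equal-power codes and a Gaussian auxiliary output with variance above that of the noise, these are as follows.
\begin{itemize}
\item With $K$ terms the relative error is at most $\eps_K=2(2K-1)!!/(\pi n)^K$ for the FA probability, and at most $5\eps_K$ for the MD probability if $n\ge8$. The constant $\pi$ is optimal (Theorems~\ref{th:exp}--\ref{th:sharp}).
\item The alternation of remainders observed empirically in \cite{Erseghe15} holds at every order if $n\ge8$ and the exponent of the probability is small enough. It can fail at high signal-to-noise ratio (SNR) (Theorem~\ref{th:alt}).
\item A modified expansion converges for every fixed $n$ (Theorem~\ref{th:conv}).
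\item If $\eps_K<\frac14$, a closed-form converse with one free scalar comes within a factor $1/(1-4\eps_K)$ of the PPV bound on the code size, at every SNR and error probability (Theorem~\ref{th:rate}).
\end{itemize}
The same method brackets Shannon's bound (Theorem~\ref{th:cone}). All our results concern the evaluation of these converses, and we do not claim a converse tighter than Shannon's.

Section~\ref{sec:bound} recalls the bound, Section~\ref{sec:eval} evaluates the two probabilities, and Section~\ref{sec:app} gives the applications to coding. Proofs are deferred to the Appendix.

\section{The Converse Bound}\label{sec:bound}

\subsection{Notation for the Gaussian scenario}

We consider $L\ge1$ parallel real channels with unit noise variance, each used $n$ times. A code has $M$ equally likely codewords $\B x=(\B x_1,\ldots,\B x_L)$, with $\|\B x_\ell\|^2=n\Omega_\ell$, and rate $R=\frac1n\log_2M$. Under the auxiliary output law $q_y$ the blocks $\B y_\ell\sim\mathcal N(\B0,\omega_\ell\B I_n)$ are independent, with $\omega_\ell>1$. The setting of \cite{Erseghe15}, namely $L=1$ and $\omega_1=1+\Omega$ with SNR $\Omega>0$, will be called the \emph{standard case}.

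The standard Gaussian density and tail are $\varphi$ and $Q$. Their ratio
\begin{equation}\label{eq:mills}
H(\eta)=\frac{Q(\eta)}{\varphi(\eta)}=\int_0^\infty e^{-\eta y-y^2/2}\,dy
\end{equation}
is an entire function. We use the convention $(-1)!!=1$.

\subsection{Notation for the hypothesis test}

Completing the square gives $\ln(p_{y|x}/q_y)=b-T$, where $b$ is a constant and
\[
T=\sum_{\ell=1}^L\frac{\|\B y_\ell-s_\ell\B x_\ell\|^2}{2s_\ell},\qquad s_\ell=\frac{\omega_\ell}{\omega_\ell-1}>1 .
\]
We order the channels so that $s_1\le\cdots\le s_L$. Under $p_{y|x}$, and for $s<s_1$,
\begin{equation}\label{eq:cgf}
\kappa(s)=\ln\E[e^{sT}]=\sum_{\ell=1}^L\left[-\mu_\ell\ln\Big(1-\frac s{s_\ell}\Big)+\frac{a_\ell\,s}{s_\ell-s}\right],
\end{equation}
with $\mu_\ell=n/2$ and $a_\ell=n\Omega_\ell(s_\ell-1)^2/2$. Since $q_y$ has unit mass, $b=\kappa(1)$. The Neyman--Pearson test with threshold $\tau>0$ has error probabilities
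\[
P_\MD(\tau)=\Prob[T>\tau\,|\,\B y\sim p_{y|x}],\qquad P_\FA(\tau)=\Prob[T\le\tau\,|\,\B y\sim q_y],
\]
which do not depend on the codeword.

\subsection{Converse theorem}

For $P_e\in(0,1)$ let $\tau^*$ solve $P_\MD(\tau^*)=P_e$, and set $\beta=P_\FA(\tau^*)$. By \cite[Theorem 28]{PPV}, in the form given in \cite[Theorem 2]{Erseghe15}, every code with average (or maximal) error probability at most $P_e$ satisfies
\begin{equation}\label{eq:ppv}
M\le1/\beta,\qquad\text{that is,}\qquad R\le\overline R=-\tfrac1n\log_2\beta .
\end{equation}

\section{Evaluation of FA and MD Probabilities}\label{sec:eval}

\subsection{Saddle point notation}\label{sec:saddle}

To cover Shannon's bound as well, we let $T\ge0$ be any random variable satisfying \eqref{eq:cgf} with
\begin{equation}\label{eq:class}
0<s_1\le\cdots\le s_L,\qquad a_\ell\ge0,\qquad \mu:=\min_\ell\,(\mu_1+\cdots+\mu_\ell)>0 .
\end{equation}
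Some $\mu_\ell$ may be negative. Such laws are among the generalized convolutions of mixtures of exponentials studied in \cite{Bondesson}. In the scenario of Section~\ref{sec:bound} we have $\mu=n/2$.

The derivative $\kappa'$ increases from $0$ to $\infty$ on $(-\infty,s_1)$. Given $\tau>0$, define $\hat s$ by $\kappa'(\hat s)=\tau$, and let
\[
d=s_1-\hat s,\qquad\sigma^2=\kappa''(\hat s),\qquad
\psi(z)=\kappa(\hat s+z)-\kappa(\hat s)-\tau z,\qquad \eta(z)=z\sqrt{2\psi(z)/z^2}.
\]
Taking $\hat s$ as the free parameter makes all these quantities elementary. We show in the Appendix that $\eta$ is analytic on $\mathbb C\setminus[d,\infty)$. Except at finitely many points, its value on the upper side of the slit is the principal root $\eta_+(t)=\sqrt{2\psi(t+i0)}$, and
\begin{equation}\label{eq:gap}
\Im\,\eta_+^2(t)\ge2\pi\mu,\qquad t>d .
\end{equation}
Inequality \eqref{eq:gap} involves neither the SNR nor the threshold, which is why our estimates are uniform.

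For real $z<d$, let $\Prob_z$ be the law obtained by weighting that of $T$ with $e^{(\hat s+z)T-\kappa(\hat s+z)}$. The hypotheses $p_{y|x}$ and $q_y$ correspond, respectively, to
\[
z_\MD=-\hat s,\qquad z_\FA=1-\hat s .
\]
We write $\eta_\MD=\eta(z_\MD)$ and $\eta_\FA=\eta(z_\FA)$.

\subsection{Integral form}

The integral of \cite{Temme93,Erseghe15} runs along a path of steepest descent. We integrate along the slit instead.

\begin{theorem}\label{th:int}
Under \eqref{eq:class}, for every $\tau>0$ and real $z<d$,
\begin{equation}\label{eq:int}
\Prob_z[T\le\tau]=Q(\eta(z))+\varphi(\eta(z))\,D(z),\qquad
D(z)=\frac1\pi\int_d^\infty\frac{-\Im H(\eta_+(t))}{t-z}\,dt .
\end{equation}
The integrand is positive, so that $D$ is positive and increasing. In particular, in the scenario of Section~\ref{sec:bound},
\begin{equation}\label{eq:mdfa}
P_\MD=Q(-\eta_\MD)-\varphi(\eta_\MD)D(z_\MD),\qquad
P_\FA=Q(\eta_\FA)+\varphi(\eta_\FA)D(z_\FA).
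\end{equation}
\end{theorem}

The inequality $D>0$ extends to the class \eqref{eq:class} a comparison proved for gamma laws by Harremo\"es \cite{Harremoes}.

\subsection{Asymptotic expansion}

For $j\ge1$ let $\Pi_j(z)$ be the principal part of the Laurent series of $\eta(z)^{-j}$ at $z=0$. This is a polynomial in $1/z$ determined by $\kappa''(\hat s),\ldots,\kappa^{(j+1)}(\hat s)$. Define
\[
A_j(z)=\Pi_j(z)-\eta(z)^{-j},\qquad
D_K(z)=\sum_{k=0}^{K-1}(-1)^k(2k-1)!!\,A_{2k+1}(z),
\]
with the value at $z=0$ taken by continuity. The following is our main estimate.

\begin{theorem}\label{th:exp}
Under \eqref{eq:class}, for every $K\ge1$, $\tau>0$ and real $z<d$,
\begin{equation}\label{eq:main}
|D(z)-D_K(z)|\le\eps_K\,D(z),\qquad \eps_K=\frac{2\,(2K-1)!!}{(2\pi\mu)^K}.
\end{equation}
For $\mu=n/2$, $n\ge1$, the choice $K=\lfloor\pi n/2\rfloor$ gives $\eps_K\le6e^{-\pi n/2}$.
\end{theorem}

For example, at $n=100$ we have $\eps_1<6.4\cdot10^{-3}$, $\eps_2<6.1\cdot10^{-5}$ and $\eps_3<10^{-6}$.

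\subsection{Explicit form of the first two orders}

With $u=\sigma z$ and $k_j=\kappa^{(j)}(\hat s)/\sigma^j$ we have $D_1=A_1$ and $D_2=A_1-A_3$, where
\[
A_1=\frac1u-\frac1\eta,\qquad
A_3=\frac1{u^3}-\frac{k_3}{2u^2}+\Big(\frac{5k_3^2}{24}-\frac{k_4}8\Big)\frac1u-\frac1{\eta^3}.
\]
These give the Lugannani--Rice formula and its second-order version \cite{LR,Daniels}.

In the standard case, the parameter $\gamma>0$ of \cite{Erseghe15} corresponds to
\[
\tau=\frac{n\Omega^2}{8(1+\Omega)\sinh^2\gamma},\qquad d=\frac{(1+\Omega)(e^{2\gamma}-1)}{\Omega^2}.
\]
Writing $z=d(1-e^{\theta-\gamma})$ and $t_\gamma=\tanh\gamma$, substitution gives
\begin{equation}\label{eq:v}
\eta^2=nv,\qquad v=\frac{\cosh\theta-\cosh\gamma}{\sinh\gamma}-(\theta-\gamma),
\end{equation}
and
\[
u=\sqrt{\frac n{2t_\gamma}}\,(1-e^{\theta-\gamma}),\qquad
k_3=(3-t_\gamma)\sqrt{\frac{2t_\gamma}n},\qquad k_4=\frac{12t_\gamma(2-t_\gamma)}n .
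\]
Here $\theta_\MD=\ln(\Omega/(2\sinh\gamma))$ and $\theta_\FA=\theta_\MD-\ln(1+\Omega)$. The working range of \cite{Erseghe15},
\begin{equation}\label{eq:range}
\tfrac12\ln\Big(1+\frac\Omega{1+\Omega}\Big)<\gamma<\tfrac12\ln(1+\Omega),
\end{equation}
is equivalent to $z_\MD<0<z_\FA$.

\subsection{On the accuracy of the expansion}

Let $\widehat P_\MD^{(K)}$ and $\widehat P_\FA^{(K)}$ be given by \eqref{eq:mdfa} with $D_K$ in place of $D$. For the FA probability the two terms in \eqref{eq:mdfa} are positive, and a relative error bound is immediate. For the MD probability they nearly cancel in the far tail, and a further argument is needed.

\begin{theorem}\label{th:rel}
In the scenario of Section~\ref{sec:bound}, for every $K\ge1$ and $\tau>0$,
\[
\left|\frac{\widehat P_\FA^{(K)}}{P_\FA}-1\right|\le\eps_K\quad(n\ge1),\qquad\qquad
\left|\frac{\widehat P_\MD^{(K)}}{P_\MD}-1\right|\le5\eps_K\quad(n\ge8).
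\]
\end{theorem}

We have not optimized the factors $2$ and $5$. The constant $\pi$ in $\eps_K$, however, is best possible.

\begin{theorem}\label{th:sharp}
In the standard case fix $\Omega>0$, and let $\gamma$ solve $\gamma\tanh\gamma=1$. If $C,c>0$ are such that $|\widehat P_\FA^{(K)}/P_\FA-1|\le C\,(2K-1)!!/(cn)^K$ for all $n$ and $K$, then $c\le\pi$.
\end{theorem}

The series of \cite{Erseghe15} results from expanding the Gaussian tail too. Assume \eqref{eq:range}, let $P$ be either $P_\MD$ or $P_\FA$, let $z$ be the corresponding point, and put $w=|\eta(z)|=\sqrt{nv}$. The $K$-term approximation of \cite{Erseghe15} is then
\begin{equation}\label{eq:old}
P^{(K)}=\sign(z)\,\varphi(w)\sum_{k=0}^{K-1}(-1)^k(2k-1)!!\,\Pi_{2k+1}(z).
\end{equation}
In \cite[Section III-E]{Erseghe15} its remainders were observed to alternate in sign in the cases of practical interest, and the general question was left open.

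\begin{theorem}\label{th:alt}
Consider the standard case under \eqref{eq:range}.
\begin{enumerate}
\item[a)] If $n\ge8$, $K\ge1$ and $v+2/n\le\pi^{(2K-2)/(2K+1)}$, then $(-1)^K(P-P^{(K)})>0$. In particular, if $n\ge8$ and $v+2/n\le1$, any two consecutive approximations enclose $P$.
\item[b)] Let $\hat s=\frac12$. For every sufficiently large $\Omega$ there is an $n_0$ such that $P_\FA^{(2)}<P_\FA^{(3)}<P_\FA$ for $n\ge n_0$. Hence the remainders do not alternate in general.
\end{enumerate}
\end{theorem}

Keeping the Gaussian tail matters at a fixed error probability. If $P_\MD=P_e<\frac12$ and $n\to\infty$, then $w\to Q^{-1}(P_e)$, and \eqref{eq:oldrem} in the Appendix shows that $P_\MD-P_\MD^{(K)}$ tends to a nonzero limit for each $K$. The error of $\widehat P_\MD^{(K)}$ is instead $O(n^{-K-1/2})$, by \eqref{eq:main} and \eqref{eq:Dbound}.

\subsection{A convergent expansion}

For fixed $n$ the constants $\eps_K$ eventually grow. Convergence can be obtained by Euler's summation method \cite{Hardy}, if its parameter is taken complex and the $A_j$ of even index are included. For $J\ge1$ and $0\le m<J$ let
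\[
p=\frac12\sqrt{\frac{\pi\mu}J}\,e^{-i\pi/3},\qquad
e_m=\sum_{j=m+1}^J\binom Jjp^j(1-p)^{J-j},\qquad
c_m=\frac{2^{m/2+1}}{\sqrt\pi}\,\Gamma\Big(\frac{m+3}2\Big)\,\Re\big[(-i)^me_m\big].
\]

\begin{theorem}\label{th:conv}
Under \eqref{eq:class}, the function $\widetilde D_J=A_1-\sum_{m=0}^{J-1}c_mA_{m+3}$ satisfies, for every $\tau>0$ and real $z<d$,
\[
|D(z)-\widetilde D_J(z)|\le\tilde\eps_J\,D(z),\qquad
\tilde\eps_J=16\,\eps_1(1+\eps_1)\exp\Big(\frac{\pi\mu-\sqrt{\pi\mu J}}4\Big).
\]
\end{theorem}

The weights depend only on $\mu$ and $J$, and $\tilde\eps_J\to0$ as $J\to\infty$, even for $n=1$. The guaranteed convergence is slow, so $D_K$ is preferable whenever its accuracy suffices.

\section{Applications}\label{sec:app}

\subsection{A closed-form converse}

An error in $P_\MD$ moves the threshold, and thereby changes $P_\FA$. This effect can be controlled uniformly, because both probabilities involve the same increasing function $D$.

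\begin{theorem}\label{th:rate}
Consider the scenario of Section~\ref{sec:bound}, with $n\ge1$ and $P_e\in(0,1)$. Let $(\widehat D,\eps)$ be $(D_K,\eps_K)$ or $(\widetilde D_J,\tilde\eps_J)$, and assume $\eps<\frac14$. Define $\widehat P_\MD$ and $\widehat P_\FA$ by \eqref{eq:mdfa} with $\widehat D$ in place of $D$, and set
\[
\widehat\beta(\tau)=\frac{1-\eps}{1+\eps}\,\widehat P_\FA(\tau)+e^{\tau-b}\big(\widehat P_\MD(\tau)-P_e\big).
\]
Then
\begin{equation}\label{eq:beta}
(1-4\eps)\,\beta\le\sup_{\tau>0}\widehat\beta(\tau)\le\beta .
\end{equation}
Thus every $\tau$ with $\widehat\beta(\tau)>0$ gives the converse $M\le1/\widehat\beta(\tau)$, and $\widehat R=-\frac1n\log_2\sup_\tau\widehat\beta(\tau)$ satisfies
\[
\overline R\le\widehat R\le\overline R+\frac1n\log_2\frac1{1-4\eps}.
\]
\end{theorem}

With the two-term expression $D_2$, the gap $n(\widehat R-\overline R)$ is below $0.04$ bit per codeword at $n=10$, and below $4\cdot10^{-4}$ bit at $n=100$. These values hold for all SNRs, error probabilities and numbers of channels. Since they do not depend on the $\omega_\ell$, they still hold when both bounds are optimized over the auxiliary variances $\omega_\ell>1$.

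\subsection{Shannon's cone packing bound}

Let $L=1$, $n\ge3$ and $M\ge3$. Let $Z$ be standard Gaussian, and let $\chi$ be an independent chi variable with $n-1$ degrees of freedom. Define $\vartheta\in(0,\pi/2)$ by $\Prob[Z>\chi\cot\vartheta]=1/M$, so that a cone of half-angle $\vartheta$ covers a fraction $1/M$ of the sphere. We regard $\vartheta$, which is given by a quantile of a beta law, as known. Shannon \cite{Shannon} proved that every equal-power code has error probability at least
\[
P_{\rm S}=\Prob\big[\sqrt{n\Omega}+Z<\chi\cot\vartheta\big].
\]
Consider $T=\frac12(Z+\chi\cot\vartheta)^2$ with threshold $\tau=n\Omega/2$. Averaging first over $Z$ and then over $\chi$ gives
\[
\kappa(s)=-\frac{n-1}2\ln\Big(1-\frac s{\sin^2\vartheta}\Big)+\frac{n-2}2\ln(1-s).
\]
This satisfies \eqref{eq:class}, and $\hat s$ solves a quadratic equation. Here $\mu=\frac12$, so Theorem~\ref{th:exp} is too weak, but its proof can be adapted.

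\begin{theorem}\label{th:cone}
For this $T$ and $\tau$, evaluate $\eta$, $A_1$ and $D_K$ at $z=-\hat s$, and let
\[
r=\frac{1-\hat s}{\sin^2\vartheta-\hat s}>1,\qquad N=\min\{\pi(n-1),\,2(n-2)\ln r\}.
\]
Then, for every $K\ge1$,
\[
\frac{\widehat P-\Delta}{1+2/M}\le P_{\rm S}\le\widehat P+\Delta,\qquad
\widehat P=Q(-\eta)-\varphi(\eta)D_K,\qquad\Delta=\frac{2\,(2K+1)!!}{N^K}\,\varphi(\eta)A_1 .
\]
\end{theorem}

At a fixed positive rate below capacity we have $\sin\vartheta\to2^{-R}$ and, for large $n$, $\hat s>0$. Then $r\ge1/\sin^2\vartheta$, and $N$ grows linearly with $n$.

\section{Conclusions}

For equal-power codes on Gaussian channels, the two probabilities in the PPV bound with a Gaussian auxiliary output are governed by one positive Stieltjes integral. This gives error bounds of every order that depend only on the block-length, and a closed-form converse whose distance from the exact bound is known in advance. The same representation applies to the cone packing bound. The exact parameter region in which the remainders of \eqref{eq:old} alternate at all orders remains to be determined.

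\appendix

Throughout, $\rho=\pi\mu$, so that $\eps_1=1/\rho$. Fractional powers take their principal values. We begin with some facts used in all the proofs.

\emph{The function $\eta$.} Let $\nu$ be the measure on $[d,\infty)$ with density $\sum_{\ell:\,s_\ell-\hat s<t}\mu_\ell\ge\mu$, and with atoms of mass $a_\ell s_\ell$ at $s_\ell-\hat s$. Termwise integration gives $\kappa'(\hat s+z)=\int(t-z)^{-2}d\nu(t)$. This identity holds for any reference point $\hat s<s_1$, and shows that $\kappa'$ increases from $0$ to $\infty$. It also gives
\begin{equation}\label{eq:pick}
\frac{2\psi(z)}{z^2}=2\int\frac{d\nu(t)}{t^2(t-z)},\qquad \sigma^2=2\int\frac{d\nu(t)}{t^3}\ge\frac\mu{d^2}.
\end{equation}
The first integral is positive for real $z<d$. If $\arg z=\alpha\in(0,\pi)$, then $1/(t-z)$ has argument in $(0,\pi-\alpha)$ for all $t>0$, and so does the integral. Hence $\eta$ is analytic on the slit plane, is real on $(-\infty,d)$, vanishes only at $0$, has $\eta'(0)=\sigma$, and satisfies
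\begin{equation}\label{eq:arg}
\alpha<\arg\eta(z)<\tfrac12(\pi+\alpha).
\end{equation}
Away from the points $s_\ell-\hat s$, the value $\Im\psi(t+i0)$ is $\pi$ times the density of $\nu$. This proves \eqref{eq:gap}, and places $\eta_+(t)$ in the open first quadrant.

\emph{The function $H$.} For $\Re\eta>0$ and $K\ge0$ define
\begin{equation}\label{eq:HK}
H_K(\eta)=(2K-1)!!\int_0^\infty e^{-y}(\eta^2+2y)^{-K-1/2}\,dy .
\end{equation}
A change of variable in \eqref{eq:mills} gives $H_0=H$ for $\eta>0$, and therefore for $\Re\eta>0$. Integration by parts gives $H_K=(2K-1)!!\,\eta^{-2K-1}-H_{K+1}$, whence the classical formula \cite{Olver}
\begin{equation}\label{eq:Hexp}
H(\eta)=\sum_{k=0}^{K-1}(-1)^k(2k-1)!!\,\eta^{-2k-1}+(-1)^KH_K(\eta).
\end{equation}
By \eqref{eq:HK}, $-\Im H(\eta)>0$ in the open first quadrant. For a function $f$ of $\eta$ we write
\[
\I[f](z)=\frac1\pi\int_d^\infty\frac{-\Im f(\eta_+(t))}{t-z}\,dt .
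\]

\begin{IEEEproof}[Proof of Theorem~\ref{th:int}]
Let $Y=T-\tau$, and take expectations under $\Prob_0$, so that $\E[e^{zY}]=e^{\psi(z)}$ for $\Re z<d$. Put
\[
G(z)=\E[e^{zY};Y\le0],\qquad F(z)=\E[e^{zY};Y>0].
\]
Since $Y\ge-\tau$, the function $G$ is entire. On the slit plane \emph{define}
\begin{equation}\label{eq:Ddef}
D(z)=\sqrt{2\pi}\,G(z)-H(\eta(z)).
\end{equation}
For real $z<d$ we have $\Prob_z[T\le\tau]=e^{-\psi(z)}G(z)$, which is the first identity in \eqref{eq:int}. It remains to prove that $D=\I[H]$.

From $H(\eta)+H(-\eta)=\sqrt{2\pi}\,e^{\eta^2/2}$ we get
\begin{equation}\label{eq:Dalt}
D(z)=H(-\eta(z))-\sqrt{2\pi}\,F(z),\qquad\Re z<d .
\end{equation}
By \eqref{eq:mills}, $H$ is bounded on $\Re\eta\ge0$, and by the reflection identity just used it is bounded on $|\arg\eta|\le3\pi/4$. If $\Re z\ge0$, then $|G(z)|\le1$, and $\eta(z)$ lies in this sector by \eqref{eq:arg} and conjugate symmetry. If $\Re z\le0$, then $|F(z)|\le1$, and $\Re\eta(z)\le0$ by \eqref{eq:arg}. So \eqref{eq:Ddef} and \eqref{eq:Dalt} show that $D$ is bounded on the whole slit plane. Moreover, as $z\to-\infty$ we have $\eta(z)\to-\infty$ and $F(z)\to0$, so $D(z)\to0$.

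Take real $z_0<z<d$, and apply Cauchy's formula to $D(z)-D(z_0)$ on a keyhole contour around the slit. The kernel decays quadratically, so the large circle contributes nothing in the limit. By dominated convergence the contour collapses onto the two sides of the slit, where $D$ takes conjugate values. Since $G$ is real on the real axis,
\[
D(z)-D(z_0)=\frac1\pi\int_d^\infty\big(-\Im H(\eta_+(t))\big)\Big(\frac1{t-z}-\frac1{t-z_0}\Big)dt .
\]
The integrand is positive. Letting $z_0\to-\infty$, monotone convergence gives $D=\I[H]$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:exp}]
Merge the terms of \eqref{eq:cgf} having equal $s_\ell$, and discard any that vanish. Then $|\psi|\to\infty$ at each point $s_\ell-\hat s$, and $\psi(z)\sim-\tau z$ at infinity. Together with \eqref{eq:gap}, this shows that $A_j$ is analytic on the slit plane, continuous up to each side of the slit, and $O(|z|^{-1/2})$ at infinity. As $\Pi_j$ is real on the slit, Cauchy's formula gives
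\begin{equation}\label{eq:Aj}
A_j=\I[\eta^{-j}],\qquad j\ge1 .
\end{equation}
(For the central $\chi^2$ law, related loop integrals for the coefficients appear in \cite{DPC}.) By \eqref{eq:Hexp} we obtain the exact remainder
\begin{equation}\label{eq:rem}
D-D_K=(-1)^K\I[H_K].
\end{equation}

Let $\zeta=|\zeta|e^{i\alpha}$ have $\Im\zeta\ge2\rho$. Since $\sin(\alpha/2)\ge\frac12\sin\alpha$,
\[
-\Im\zeta^{-1/2}=|\zeta|^{-1/2}\sin(\alpha/2)\ge\rho\,|\zeta|^{-3/2}.
\]
Using also $|\zeta|\ge2\rho$, we find for $K\ge1$
\begin{equation}\label{eq:point}
|\zeta|^{-K-1/2}\le2\,(2\rho)^{-K}\big(-\Im\zeta^{-1/2}\big).
\end{equation}
By \eqref{eq:gap} this applies to $\zeta=\eta_+^2+2y$ for all $y\ge0$. Integrating against $e^{-y}$ gives $|H_K(\eta_+)|\le\eps_K(-\Im H(\eta_+))$. Inserting this in \eqref{eq:rem} proves \eqref{eq:main}.

For the last claim, Stirling's formula gives $(2K-1)!!\le\sqrt2\,(2K/e)^K$. Write $K=\rho-f$ with $0\le f<1$ and $\rho\ge\pi/2$. Then
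\[
\eps_K\le2\sqrt2\,e^{-K}(1-f/\rho)^K\le2\sqrt2\,e^{-\rho+f^2/\rho}\le6e^{-\rho},
\]
as required.
\end{IEEEproof}

We record one consequence. By \eqref{eq:Aj}, $A_1$ is positive and increasing, and $A_1(z)<1/(\sigma z)$ for $0<z<d$. Hence $A_1\le1/(\sigma d)\le\mu^{-1/2}$ on $(-\infty,d)$. If $\mu\ge4$ then $\eps_1<0.08$, and therefore
\begin{equation}\label{eq:Dbound}
D\le\frac{A_1}{0.92}\le\frac1{0.92\sqrt\mu}.
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{th:rel}]
The FA claim follows from \eqref{eq:mdfa} and \eqref{eq:main}. For the MD claim let $\mu\ge4$, $z=z_\MD$ and $U=H(-\eta(z))-D(z)$, so that $P_\MD=\varphi(\eta_\MD)U$. We must show that $|D-D_K|\le5\eps_KU$. By \eqref{eq:main} this holds whenever $D\le5U$.

If $z\ge0$, then $H(-\eta)\ge\sqrt{\pi/2}$, while $D<0.55$ by \eqref{eq:Dbound}. So $D\le U$. Now let $z<0$, and in this proof put
\[
w=|\eta(z)|,\qquad u=\sigma|z|,\qquad a=\sqrt{1+|z|/d}.
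\]
Then $A_1=1/w-1/u$, and \eqref{eq:pick} gives $u/a\le w\le u$ and $u\ge2(a^2-1)$.

\emph{1) The case $a\le5/2$.} Birnbaum's inequality \cite{Birnbaum} states that $H(w)\ge2/(w+\sqrt{w^2+4})$, and so $H(w)\ge1/(1+w)$. Hence
\[
\frac{A_1}{H(w)}\le\frac1w-\frac1u+1-\frac wu\le\frac1{2(a+1)}+1-\frac1a\le\frac{26}{35}.
\]
By \eqref{eq:Dbound}, $D\le\frac56H(w)$, which means $D\le5U$.

\emph{2) An absolute estimate.} We claim that, for all $K\ge1$,
\begin{equation}\label{eq:abs}
|D-D_K|\le3\eps_K/u .
\end{equation}
By \eqref{eq:pick}, $\eta^2=\sigma^2z^2(1+m_1z+m_2z^2+\cdots)$ near $0$, where $m_j$ is the mean of $t^{-j}$ under the probability measure $2\,d\nu/(\sigma^2t^3)$. Thus $0<m_1\le1/d$ and $m_2\ge m_1^2$. Multiply \eqref{eq:Aj} by $-z$ and let $z\to-\infty$, using monotone convergence for $j=2$ and dominated convergence for $j=3$. We obtain
\begin{align}
\frac1\pi\int_d^\infty-\Im\eta_+^{-2}\,dt&=\frac{m_1}{\sigma^2}-\frac1{2\tau}\le\frac1{\sigma\sqrt\mu},\label{eq:m2}\\
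\frac1\pi\int_d^\infty\Im\eta_+^{-3}\,dt&=\frac{15m_1^2-12m_2}{8\sigma^3}\le\frac3{8\sigma\mu}.\label{eq:m3}
\end{align}
By \eqref{eq:gap} we have $2\rho|\eta_+|^{-4}\le-\Im\eta_+^{-2}$ and $|\eta_+^2|\le|\eta_+^2+2y|(1+y/\rho)$. For $K\ge2$, \eqref{eq:HK} then gives
\[
|H_K(\eta_+)|\le\frac{\eps_K}2\,(2\rho)^{3/2}\int_0^\infty\frac{e^{-y}\,dy}{|\eta_+^2+2y|^2}
\le\frac{\eps_K}2\sqrt{2\rho}\,\Big(1+\frac2\rho+\frac2{\rho^2}\Big)\big(-\Im\eta_+^{-2}\big).
\]
Insert this in \eqref{eq:rem}, and use $t-z\ge|z|$, \eqref{eq:m2} and $\rho\ge4\pi$. The result is $|D-D_K|\le1.5\,\eps_K/u$ for $K\ge2$.

For $K=1$ write $D-D_1=(D-D_2)-A_3$. The first term is at most $1.5\,\eps_2/u\le0.18\,\eps_1/u$ in modulus. Let $I_+$ and $I_-$ be $1/\pi$ times the integrals of the positive and negative parts of $\Im\eta_+^{-3}$, so that $|A_3|\le\max(I_+,I_-)/|z|$. With $\alpha=\arg\eta_+^2$, the negative part vanishes unless $\alpha<2\pi/3$, where it equals $|\eta_+|^{-3}\sin(3\alpha/2)$. In that range
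\[
\sin(3\alpha/2)\le\min\big(1,\tfrac32\sin\alpha\big)\le\sqrt{\tfrac32\sin\alpha},\qquad|\eta_+|^{-1}\le\sqrt{\sin\alpha/(2\rho)}.
\]
So the negative part is at most $\sqrt{3/(4\rho)}\,(-\Im\eta_+^{-2})$. From \eqref{eq:m2} we get $I_-\le0.49/(\sigma\mu)$, and from \eqref{eq:m3} we get $I_+\le0.865/(\sigma\mu)$. Hence $|A_3|\le2.72\,\eps_1/u$, which completes the proof of \eqref{eq:abs}.

\emph{3) The case $a>5/2$.} Here $u/w^3\le a^3/(4(a^2-1)^2)\le0.15$. Also $H(w)\ge1/w-1/w^3$ by \eqref{eq:Hexp}. Using \eqref{eq:abs} with $K=1$,
\[
U\ge H(w)-A_1-\frac{3\eps_1}u\ge\frac{1-0.15-0.24}u>\frac{0.6}u .
\]
Now \eqref{eq:abs} gives $|D-D_K|\le5\eps_KU$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:sharp}]
For fixed $\Omega$ and $\gamma$, the numbers $d$ and $z=z_\FA$ do not depend on $n$, and $z>0$ because $e^{2\gamma}>2$. By \eqref{eq:v}, $A_{2k+1}(z)=f_k\,n^{-k-1/2}$ with $f_k$ independent of $n$. Theorem~\ref{th:exp} shows that $P_\FA/\varphi(\eta_\FA)=O(n^{-1/2})$ and that
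\[
D-D_K=(-1)^K(2K-1)!!\,f_K\,n^{-K-1/2}+O(n^{-K-3/2}).
\]
Letting $n\to\infty$ in the hypothesis gives $|f_K|\le C'c^{-K}$, with $C'$ independent of $K$. So $f(h)=\sum_kf_kh^k$ is analytic for $|h|<c$.

Put $\zeta(t)=\eta_+^2(t)/n$. For $t=d(1+e^y)$ we have $\theta-\gamma=y-i\pi$ in \eqref{eq:v}, so
\[
\zeta=-\frac{\cosh(\gamma+y)+\cosh\gamma}{\sinh\gamma}-y+i\pi .
\]
The real part has negative second derivative in $y$. Its maximum, at $y=-2\gamma$, equals $2(\gamma-\coth\gamma)=0$. Thus $\Re\zeta(t)\sim-c_*(t-t_*)^2$ near the corresponding point $t_*$, with $c_*>0$, and $\Re\zeta$ is bounded away from $0$ outside any neighborhood of $t_*$. Summing \eqref{eq:Aj} gives, for $|h|<\pi$,
\[
f(h)=\frac1{2\pi i}\int_d^\infty\left(\frac{\bar\zeta^{1/2}}{\bar\zeta-h}-\frac{\zeta^{1/2}}{\zeta-h}\right)\frac{dt}{t-z}.
\]
Take $h=i(\pi-\delta)$ with $\delta\downarrow0$. The first term gives a bounded contribution, and so does the second away from $t_*$. Near $t_*$ substitute $t=t_*+\sqrt\delta\,x$. By dominated convergence, $\sqrt\delta$ times the integral of the second term tends to
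\[
\frac{(i\pi)^{1/2}}{t_*-z}\int_{-\infty}^\infty\frac{dx}{i-c_*x^2}.
\]
This is nonzero, because the last integrand has negative imaginary part. So $f$ is unbounded near $i\pi$, and $c\le\pi$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:alt}]
By \eqref{eq:mdfa}, $P=\varphi(w)[H(w)+\sign(z)D(z)]$. With $P^{(K)}$ defined by \eqref{eq:old}, formula \eqref{eq:Hexp} gives
\begin{equation}\label{eq:oldrem}
P-P^{(K)}=\varphi(w)\big[(-1)^KH_K(w)+\sign(z)(D-D_K)\big].
\end{equation}
For fixed $\Omega$ and $\gamma$ the bracket is $O(n^{-K-1/2})$, and $\Pi_{2k+1}(z)$ is a constant times $n^{-k-1/2}$. By uniqueness of asymptotic series, \eqref{eq:old} is therefore the truncated series of \cite[Theorem 5]{Erseghe15}.

a) Let $v'=v+2/n$, so that the hypothesis reads $(v')^{K+1/2}\le\pi^{K-1}$. Jensen's inequality in \eqref{eq:HK} gives
\[
H_K(w)\ge(2K-1)!!\,(nv')^{-K-1/2}\ge\frac\pi{2\sqrt n}\,\eps_K .
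\]
By \eqref{eq:main} and \eqref{eq:Dbound}, $|D-D_K|\le\sqrt2\,\eps_K/(0.92\sqrt n)$. Since $\sqrt2/0.92<\pi/2$, the first term determines the sign of \eqref{eq:oldrem}.

b) Let $\hat s=\frac12$ and $\Omega\to\infty$. Then $z_\FA/d\to1$, and the Taylor coefficients of $\psi$ at $0$ tend to those of a gamma law, that is, of \eqref{eq:cgf} with $L=1$, $s_1=1$ and $a_1=0$. Hence $\Pi_j(z_\FA)$ tends to the value $\Pi_j(d)$ for that law. For the gamma law, $\eta(z)\to\infty$ as $z\uparrow d$, and \eqref{eq:Ddef} gives
\[
D(d-)=\sqrt{2\pi}\,G(d)=\frac{\sqrt{2\pi}\,\mu^\mu e^{-\mu}}{\Gamma(\mu+1)}
\sim\frac1{\sqrt\mu}\Big(1-\frac1{12\mu}+\frac1{288\mu^2}+\frac{139}{51840\mu^3}+\cdots\Big)
\]
by Stirling's series. Letting $z\uparrow d$ in \eqref{eq:main} identifies this series with $\sum_k(-1)^k(2k-1)!!\,\Pi_{2k+1}(d)$. So for large $\Omega$ the terms $k=2$ and $k=3$ of \eqref{eq:old} are both positive, their signs being independent of $n$. The first fact gives $P_\FA^{(2)}<P_\FA^{(3)}$. The second gives $P_\FA^{(3)}<P_\FA$ for large $n$.
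\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:conv}]
Let $\eta=\eta_+(t)$, so that $\Re\eta>0$ and $|\eta|^2\ge2\rho$. From \eqref{eq:mills}, $H(\eta)=\E[1/(\eta+iZ)]$ with $Z$ standard Gaussian. Since $H_1=1/\eta-H$,
\begin{equation}\label{eq:H1}
\eta^3H_1(\eta)=\int_0^\infty\frac{y^2\varphi(y)}{1+iy/\eta}\,dy+\int_0^\infty\frac{y^2\varphi(y)}{1-iy/\eta}\,dy .
\end{equation}
The pole of the first integrand is in the upper half-plane, so its path may be rotated to $y=xe^{-i\pi/6}$, $x\ge0$. There we use the binomial identity
\[
\frac1{1+X}=\sum_{m=0}^{J-1}e_m(-X)^m+\frac{\big(1-p(1+X)\big)^J}{1+X},\qquad X=\frac{iy}\eta .
\]
Write $1+X=e^{i\pi/3}W$, where $W=e^{-i\pi/3}+x/\eta$. Then $\Re W\ge\frac12$, $|W|^2\le2+x^2/\rho$, and $p(1+X)=|p|W$. Since $|p|^2=\rho/(4J)$,
\[
\big|1-|p|W\big|^J\le\exp\Big(\frac J2\big(-|p|+|p|^2(2+x^2/\rho)\big)\Big)=\delta\,e^{x^2/8},\qquad\delta=e^{(\rho-\sqrt{\rho J})/4}.
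\]
On the ray $|\varphi(y)|=e^{-x^2/4}/\sqrt{2\pi}$, so the last term of the identity contributes at most
\[
\frac{2\delta}{\sqrt{2\pi}}\int_0^\infty x^2e^{-x^2/8}\,dx=8\delta .
\]
The polynomial part can be integrated along the real axis, where $\int_0^\infty y^{m+2}\varphi(y)\,dy=2^{m/2}\Gamma(\frac{m+3}2)/\sqrt\pi$.

Treat the second integral in \eqref{eq:H1} in the same way, with the conjugate ray and with $\bar p$. Adding the two results,
\[
\Big|H_1(\eta)-\sum_{m=0}^{J-1}c_m\eta^{-m-3}\Big|\le16\,\delta\,|\eta|^{-3}\le16\,\delta\,\eps_1\big(-\Im\eta^{-1}\big),
\]
where the last step is \eqref{eq:point} with $K=1$. By \eqref{eq:Aj} and \eqref{eq:rem}, $|D-\widetilde D_J|\le16\,\delta\,\eps_1A_1$. Finally, $A_1\le(1+\eps_1)D$ by \eqref{eq:main}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:rate}]
Since $q_y/p_{y|x}=e^{T-b}$, the test with threshold $\tau$ minimizes $P_\FA+e^{\tau-b}P_\MD$ over all tests. Comparing it with the test of threshold $\tau^*$ gives
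\begin{equation}\label{eq:np}
P_\FA(\tau)+e^{\tau-b}\big(P_\MD(\tau)-P_e\big)\le\beta .
\end{equation}
Next, $\psi(z_\FA)-\psi(z_\MD)=b-\tau$, so $e^{\tau-b}\varphi(\eta_\MD)=\varphi(\eta_\FA)$. As $D$ is increasing and $z_\MD<z_\FA$,
\[
e^{\tau-b}\,|\widehat P_\MD-P_\MD|\le\eps\,\varphi(\eta_\FA)D(z_\MD)\le\eps\,\varphi(\eta_\FA)D(z_\FA)\le\eps P_\FA .
\]
We also have $|\widehat P_\FA-P_\FA|\le\eps P_\FA$. These two estimates show that $\widehat\beta(\tau)$ is at most the left side of \eqref{eq:np}. At $\tau=\tau^*$ they give
\[
\widehat\beta(\tau^*)\ge\Big(\frac{(1-\eps)^2}{1+\eps}-\eps\Big)\beta=\frac{1-3\eps}{1+\eps}\,\beta\ge(1-4\eps)\beta .
\]
This proves \eqref{eq:beta}, and the rest follows from \eqref{eq:ppv}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:cone}]
\emph{1) Reduction to $T$.} By the symmetry of $Z$,
\[
\Prob[T>\tau]=P_{\rm S}+\E\big[Q(\sqrt{n\Omega}+\chi\cot\vartheta)\big].
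\]
Log-concavity of $Q$ gives $Q(x+y)\le2Q(x)Q(y)$ for $x,y\ge0$. So the last term is at most $2Q(\sqrt{n\Omega})/M\le2P_{\rm S}/M$, and $P_{\rm S}\le\Prob[T>\tau]\le(1+2/M)P_{\rm S}$. By Theorem~\ref{th:int} it remains to show that $|D-D_K|\le2(2K+1)!!\,N^{-K}A_1$.

\emph{2) On the slit, $|\eta_+|^2\ge N$.} The branch points are $d$ and $rd$. For $d<t<rd$ we have $\Im\eta_+^2=\pi(n-1)$. For $t=yd$ with $y>r$ we have $\Im\eta_+^2=\pi$. In this range, using $2\tau d=n-1-(n-2)/r$,
\begin{align*}
-\Re\eta_+^2&=(n-2)\Big[\ln r+\ln\frac{y-1}{y-r}+y\Big(1-\frac1r\Big)\Big]+\ln(y-1)+y\\
&\ge2(n-2)\ln r+\frac{(n-2)(r-1)}{y-1}+\ln(y-1).
\end{align*}
Here we used $\ln\frac{y-1}{y-r}\ge\frac{r-1}{y-1}$ and $y(1-1/r)\ge r-1\ge\ln r$. If $(n-2)(r-1)\ge1$, the last two terms have a positive sum, since $1/x+\ln x\ge1$. Otherwise $2(n-2)\ln r<2<\Im\eta_+^2$. In all cases $|\eta_+|^2\ge N$.

\emph{3) A pointwise bound.} We show that, for $\eta$ in the open first quadrant and $K\ge1$,
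\begin{equation}\label{eq:point2}
|\Im H_K(\eta)|\le2(2K+1)!!\,|\eta|^{-2K}\big(-\Im\eta^{-1}\big).
\end{equation}
Suppose first that $\Re\eta^2\ge0$. Adding $2y$ to $\eta^2$ then increases its modulus and decreases its argument. So \eqref{eq:point2} follows from \eqref{eq:HK} and $|\sin((2K+1)x)|\le(2K+1)|\sin x|$.

Suppose next that $\Re\eta^2<0$. Rotate the path defining $H_{K+1}$ to the positive imaginary axis, on which $|\eta^2+2iy|^2\ge|\eta|^4+4y^2$. This gives
\[
|H_{K+1}(\eta)|\le\frac{(2K+1)!!}{2|\eta|^{2K+1}}\int_0^\infty\frac{dx}{(1+x^2)^{(2K+3)/4}}\le\frac\pi4\,\frac{(2K+1)!!}{|\eta|^{2K+1}}.
\]
The recursion for $H_K$ then yields $|H_K(\eta)|\le(\frac13+\frac\pi4)(2K+1)!!\,|\eta|^{-2K-1}$. In the present case $|\eta|^{-1}\le\sqrt2\,(-\Im\eta^{-1})$, and $\sqrt2\,(\frac13+\frac\pi4)<2$, so \eqref{eq:point2} holds again.

Inserting \eqref{eq:point2} and step 2) in \eqref{eq:rem}, and using $A_1=\I[\eta^{-1}]$, completes the proof.
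\end{IEEEproof}

\end{document}
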